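# Shorter Messages Through Degenerate Fixed Points: Initialization-Free Distributed Optimization Under the Restricted Secant Inequality Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the restricted secant inequality condition, the distributed primal-dual gradient algorithm minimizes a sum of $n$ costs on $\mathbb R^p$ while each agent broadcasts $p$ numbers. It needs a special initial state, and the usual remedy doubles the messages. We determine the necessary message length on every connected graph, to within four numbers per agent, for time-invariant algorithms that have a $C^1$ family of fixed points on an open set of quadratic problems. Such an algorithm, if it works from every initial state, broadcasts at least $(n-1)p+\kappa_p$ real numbers per iteration, where $\kappa_p$ is a covering number of the cuts of the graph. For smooth costs under the restricted secant inequality condition, we construct two algorithms that use only $4n$ more. One is continuous and converges linearly. The other is $C^1$ and converges at a polynomial rate. On large rings in high dimension both send about $4p/3$ numbers per agent, whereas an algorithm in this class that is $C^1$ and also converges linearly, uniformly on bounded sets, needs about $3p/2$.

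## I. Introduction

In distributed optimization, a network of agents minimizes a sum of private costs by exchanging messages with neighbors. Primal-dual methods [2], [3] solve this problem exactly with constant gains. Yi, Zhang, Yang, Johansson, and Chai [1] proved exponential and linear convergence of such a method without convexity, under the restricted secant inequality (RSI) condition. The Polyak–Łojasiewicz condition was treated later in [4].

In these results each agent broadcasts one vector in $\mathbb R^p$, and the dual variables must initially sum to zero. Remark 3 of [1] observes that a variant in the style of [5] accepts any initial state, at the cost of a second vector. Donato Ridgley, Freeman, and Lynch [6] keep a single vector by letting an internal state grow without bound, and describe this as a basic trade-off for methods with one Laplacian. Scalar messages are possible with time-varying or random compression directions [7], [8]. These works leave open how much must be sent by a time-invariant algorithm that can start anywhere and come to rest.

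In this paper, we answer this question for algorithms that have a $C^1$ family of fixed points on an open set of quadratic problems. We first prove a lower bound that assumes nothing about the rate or the continuity of the updates (Theorem 1). We then show that $C^1$ updates with locally uniform linear convergence obey a second bound, which is larger on many graphs (Theorem 2). Our main result is that the first bound is the true limit, up to four numbers per agent, even for nonconvex costs under the RSI condition (Theorem 3). The construction passes the second bound because it needs to detect disagreement only to second order.

Several ideas are borrowed. The covering problem behind $\kappa_p$ comes from the work of Khan and Vaidya on testing equality of bit strings [9]. Esperet and Raymond [10], building on [11], found the constant $1/3$ for that problem on rings. Splitting a positive semi-definite form into local terms by means of orthogonal representations [12] is due to Vrana and Christandl [13]. Local checking and the splicing of configurations are standard in self-stabilization [14], [15], and counting real messages under a differentiability assumption appears in [16]. Transmission along a moving direction is used in [7]. What we add is the bound for optimization and continuous dynamics that nearly attain it, with the whole state converging from every initial condition.

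Section II collects preliminaries, and Section III defines the class of algorithms. Sections IV and V present the lower bounds and the algorithms. Section VI works out the ring, and Section VII concludes. Longer proofs are in the Appendix.

**Notations:** $[n]=\{1,\dots,n\}$, and $t(S)=\sum_{i\in S}t_i$. For an index set $I$, $c_I$ is a subvector of $c$ and $G_I$ consists of the corresponding rows of $G$. The operator $\operatorname{col}$ stacks vectors, $\|\cdot\|$ is the Euclidean or induced norm, and $\rho_2(\cdot)$ is the smallest positive eigenvalue. The consensus subspace is $\mathbb H=\{\mathbf 1_n\otimes x:x\in\mathbb R^p\}$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

## II. Preliminaries

### A. Graphs and Cuts

Let $\mathcal G$ be a connected undirected graph on $[n]$, $n\ge2$, with neighbor sets $\mathcal N_i$ and maximum degree $\Delta$. A graph is $k$-connected if it has more than $k$ vertices and stays connected when fewer than $k$ are deleted. For $\emptyset\ne S\subsetneq[n]$, let $B(S)$ be the set of all endpoints of edges between $S$ and its complement.

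**Definition 1.** A vector $t\in\mathbb Z_{\ge0}^n$ is a *$p$-cover* if $t(B(S))\ge p$ for all such $S$. The least value of $t([n])$ over $p$-covers is denoted by $\kappa_p$.

### B. Restricted Secant Inequality

Let $f$ be differentiable with a nonempty set $X^*$ of minimizers. It satisfies the RSI condition with constant $\nu>0$ if every $x$ has a nearest point $x^*\in X^*$ with
$$\nabla f(x)^\top(x-x^*)\ge\nu\|x-x^*\|^2 .$$

### C. Orthogonal Representations

**Lemma 1** (Lovász, Saks, and Schrijver [12]). *The vertices of a $p$-connected graph on $N$ vertices can be assigned vectors in $\mathbb R^{N-p}$ so that distinct nonadjacent vertices receive orthogonal vectors and any $N-p$ of the vectors are linearly independent.*

## III. Problem Formulation and Assumptions

Agent $i$ holds $f_i:\mathbb R^p\to\mathbb R$, and the network minimizes $f=\sum_if_i$. Put $\boldsymbol x=\operatorname{col}(x_1,\dots,x_n)$ and $\tilde f(\boldsymbol x)=\sum_if_i(x_i)$. Fix constants $0<\nu\le nL_f$.

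**Assumption 1.** Each $f_i$ has an $L_f$-Lipschitz gradient.

**Assumption 2.** The function $f$ attains its minimum $f^*$ and satisfies the RSI condition with constant $\nu$.

Agent $i$ has a state $w_i$ in a Euclidean space of any dimension, and its estimate $x_i$ is a subvector of $w_i$. An *algorithm* is a time-invariant rule
$$y_i(k)=Y_i(w_i(k);f_i)\in\mathbb R^{m_i},\qquad w_i(k+1)=T_i\big(w_i(k),(y_j(k))_{j\in\mathcal N_i};f_i\big).\tag{1}$$
The maps may depend on the whole graph and may use $f_i$ in any way. The *message length* is $m=\sum_im_i$.

The lower bounds use only the costs
$$f_i(x)=\tfrac{L_f}{2}\|x-\theta_i\|^2,\qquad\theta\in\mathbb R^{np}.\tag{2}$$
They satisfy Assumptions 1–2, with minimizer $\bar\theta=\frac1n\sum_i\theta_i$.

**Definition 2.** With the costs (2), an algorithm is called

1. *initialization-free* if $x_i(k)\to\bar\theta$ for all $i$, $\theta$, and $w(0)$;
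2. *regular* if on some nonempty open set there is a $C^1$ map $\theta\mapsto w^*(\theta)$ such that $w^*(\theta)$ is a fixed point for the data $\theta$;
3. *continuous*, or *$C^1$*, if all $T_i$ and $Y_i$ are so, jointly in the state, the messages, and $\theta_i$;
4. *linearly convergent* if, for every bounded set of pairs $(w(0),\theta)$, there are $C$ and $\lambda<1$ such that $w(k)$ converges and $\|w(k)-w(\infty)\|\le C\lambda^k$.

**Remark 1.** Regularity says that the algorithm can rest, and it prevents several real numbers from being packed into the digits of one. It holds whenever every $\theta$ has a fixed point and the maps are semialgebraic, even if they are discontinuous. Indeed, a semialgebraic selection then exists and is $C^1$ on a dense open set [17]. In particular, it holds for linear algorithms with convergent states.

## IV. Lower Bounds

**Theorem 1.** *Every regular initialization-free algorithm satisfies*
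$$m\ge(n-1)p+\kappa_p .$$

**Proof:** See Appendix B. ∎

**Theorem 2.** *Every regular initialization-free algorithm that is $C^1$ and linearly convergent satisfies*
$$m\ge(n-1)p+\frac{(n-1)p}{\Delta}.$$

**Proof:** See Appendix C. ∎

**Remark 2.** The proof of Theorem 1 uses only fixed points, so it applies equally in continuous time. Since $B(\{i\})=\mathcal N_i\cup\{i\}$, summing over $i$ gives
$$\kappa_p\ge np/(\Delta+1).\tag{3}$$
Thus, unless some agent is adjacent to all others, no regular algorithm removes the initialization in [1] while keeping $m=np$.

## V. Distributed Algorithms

The algorithms have three parts. A scalar residual tests optimality. The residual drives a direction that keeps moving while the test fails. The agents run the primal-dual iteration of [1] along that direction.

Fix a spanning tree with root $1$, parent map $\pi$, depths $d_i\le D$, and Laplacian $L$. Set $\pi(1)=1$, and let $\mathcal C_i$ be the set of children of $i$. Each agent $i\ne1$ keeps a dual variable $u_i\in\mathbb R^p$, and $u_1=0$. Define $\boldsymbol C$ by $(\boldsymbol C\boldsymbol x)_i=x_i-x_{\pi(i)}$ for $i\neq1$, and put
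$$v_i=(\boldsymbol C^\top\boldsymbol u)_i=u_i-\sum_{j\in\mathcal C_i}u_j,\qquad\boldsymbol L=\boldsymbol C^\top\boldsymbol C=L\otimes I_p .$$
With $\boldsymbol z=\operatorname{col}(\boldsymbol x,\boldsymbol u)$, $\alpha=5L_f/\rho_2(L)$, and $\beta=\sqrt{2L_f\alpha}$, the primal-dual vector field is
$$F(\boldsymbol z)=\operatorname{col}\big(-\nabla\tilde f(\boldsymbol x)-\alpha\boldsymbol L\boldsymbol x-\beta\boldsymbol C^\top\boldsymbol u,\ \beta\boldsymbol C\boldsymbol x\big).$$

### A. The Residual

Let $t$ be a $p$-cover and $N=t([n])$. Split $[N]$ into sets $I_i$ of sizes $t_i$. Agent $i$ will broadcast the coordinates in $I_i$, so it sees those in $J_i=\bigcup_{j\in\mathcal N_i\cup\{i\}}I_j$.

**Lemma 2.** *There are $G\in\mathbb R^{N\times p}$ and symmetric $N\times N$ matrices $Q_i$, supported on $J_i\times J_i$, such that $Q=\sum_iQ_i$ is positive semi-definite, $\operatorname{null}(Q)=\operatorname{image}(G)$, and every $G_{J_i}$ has rank $p$.*

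**Proof:** See Appendix D. ∎

Define $c\in\mathbb R^N$ by $c_{I_i}=G_{I_i}x_i$. If each agent $j$ broadcasts $c_{I_j}$ and $u_j$, then agent $i$ can compute
$$r_i=\|\nabla f_i(x_i)+\beta v_i\|^2+\|G_{J_i}x_i-c_{J_i}\|^2+c^\top Q_ic .$$
A single $r_i$ may be negative. However, $R=\sum_ir_i$ satisfies
$$R(\boldsymbol z)=\|MF(\boldsymbol z)\|^2\tag{4}$$
for an invertible matrix $M$ that does not depend on the costs.

To see this, sum the last two terms of $r_i$ over $i$. The result is a positive semi-definite form in $\boldsymbol x$. It vanishes exactly when $c=G\xi$ for some $\xi$ and $G_{J_i}(x_i-\xi)=0$ for all $i$, that is, on $\mathbb H=\operatorname{null}(\boldsymbol C)$. As $\boldsymbol C$ is onto, it is a positive definite form in $\boldsymbol C\boldsymbol x$. Finally, the pair $(\nabla\tilde f+\beta\boldsymbol C^\top\boldsymbol u,\boldsymbol C\boldsymbol x)$ is an invertible linear image of $F$.

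Two scalars per agent carry the sum up and down the tree:
$$\begin{aligned}a_i(k+1)&=r_i(k-D+d_i)+\textstyle\sum_{j\in\mathcal C_i}a_j(k),\\ b_1(k+1)&=a_1(k),\qquad b_i(k+1)=b_{\pi(i)}(k)\quad(i\ne1),\\ \eta_i(k)&=b_i(k-D+d_i).\end{aligned}\tag{5}$$
Past values are read from local delay lines. These belong to the state and have arbitrary initial contents.

### B. The Direction

The direction must sweep $\mathbb R^p$ infinitely often while its phase $\phi$ converges. We arrange this by raising the frequency as the residual falls.

Take a $C^1$ function $\chi$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\chi(\cdot+j)^2=1$. For $\eta>0$ define $\psi(\eta,\phi)\in\mathbb R^p$ and an amplitude by
$$\psi_l(\eta,\phi)=\sqrt2\sum_{j\in\mathbb Z}\chi(j+\log_{p+1}\eta)\cos\big(l(p+1)^j\phi\big),\qquad A(\eta)=\frac{\eta^2}{1+\eta^2}.$$

### C. The Iteration

There are a smooth and a fast version. For $\eta>0$ let

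- **(S)** $\Gamma(\eta,\sigma)=A(\eta)\sigma$ and $s(\eta)=A(\eta)^2$;
- **(F)** $\Gamma(\eta,\sigma)$ be the projection of $\sigma/A(\eta)$ onto $[-K\sqrt\eta,K\sqrt\eta]$, where $K=\sqrt{8p}\,\|M^{-1}\|$, and $s(\eta)=1$.

For $\eta\le0$ set $\psi$, $A$, $\Gamma$, and $s$ to zero. Write $\psi^i=\psi(\eta_i,\phi_i)$ and $q_i=A(\eta_i)(\psi^i)^\top x_i$.

Agent $i$ broadcasts $c_{I_i}$, the vector $u_i$ if $i\ne1$, and the four scalars $a_i,b_i,\phi_i,q_i$. It runs (5) and
$$\begin{aligned}x_i^+&=x_i+h\,\Gamma\Big(\eta_i,\,-A(\eta_i)(\psi^i)^\top(\nabla f_i(x_i)+\beta v_i)-\alpha\textstyle\sum_jL_{ij}q_j\Big)\psi^i,\\ u_i^+&=u_i+h\,\Gamma\big(\eta_i,\,\beta(q_i-q_{\pi(i)})\big)\psi^i,\\ \phi_i^+&=\phi_{\pi(i)}+\sqrt h\,s(\eta_i)\eta_i .\end{aligned}\tag{6}$$
This has the form (1), with one gradient and one exchange between neighbors per iteration.

**Theorem 3.** *Let $t$ be a $p$-cover. The algorithm (5)–(6) has*
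$$m_i\le p+t_i+4,\qquad m=(n-1)p+t([n])+4n .$$
*There is $h_0>0$, depending on the costs only through $L_f$ and $\nu$, such that the following hold for $0<h\le h_0$.*

1. *Under Assumptions 1–2, the whole state converges from every initial condition, and all $x_i(k)$ tend to the same global minimizer.*
2. *The distance of the state from its limit is $O(\lambda^k)$ for some $\lambda<1$ in version (F), and $O(k^{-1/8})$ in version (S).*
3. *Both versions are regular and initialization-free. Version (F) is continuous and linearly convergent. Version (S) is $C^1$.*

**Proof:** See Appendix E. ∎

**Corollary 1.** *On every connected graph, the least message length of a regular initialization-free algorithm lies between $(n-1)p+\kappa_p$ and $(n-1)p+\kappa_p+4n$. One can also achieve $m_i\le\lceil3p/2\rceil+4$ for all $i$.*

*If $\mathcal G$ is $\Delta$-connected and not complete, then*
$$\frac{np}{\Delta+1}\le\kappa_p\le n\Big\lceil\frac p{\Delta+1}\Big\rceil .$$
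*For such a graph and all large $p$, both versions with a minimum $p$-cover have smaller $m$ than every algorithm covered by Theorem 2.*

**Proof:** The first claim combines Theorems 1 and 3. Since $|B(S)|\ge2$, the choice $t_i=\lceil p/2\rceil$ is a $p$-cover, which gives the second.

In a $\Delta$-connected graph, $|B(S)|\ge\Delta+1$. This is clear if $B(S)=[n]$. Otherwise, by symmetry, some vertex of $S$ lies outside $B(S)$. Then $B(S)\cap S$ is a separator, and $B(S)$ has a further vertex outside $S$. Together with (3), this bounds $\kappa_p$. Finally, $n/(\Delta+1)<(n-1)/\Delta$ when $n>\Delta+1$. ∎

**Remark 3.** The second part covers rings with $n\ge4$ and hypercubes of dimension at least two. As in [4], Theorem 3 does not need $X^*$ to be convex or the local gradients to be constant on it, both of which are assumed in [1]. Its proof uses the RSI condition only through the Polyak–Łojasiewicz inequality.

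**Remark 4.** The results concern exact real messages per iteration. The design uses the graph, $L_f$, and $\nu$, and the stepsize is small. We do not claim a saving in the total traffic needed to reach a given accuracy.

## VI. Example

On a ring the matrices of Lemma 2 can be written down. Let $3$ divide $p$, and split $x_i$ into blocks $x_i',x_i'',x_i'''\in\mathbb R^{p/3}$. Agent $i$ broadcasts
$$c_i=x_i'+x_i''\cos\frac{2\pi i}n+x_i'''\sin\frac{2\pi i}n$$
and uses
$$c^\top Q_ic=\|2c_i-c_{i-1}-c_{i+1}\|^2-\Big(2-2\cos\frac{2\pi}n\Big)\|c_{i+1}-c_i\|^2 .$$
If $L_0$ is the ring Laplacian, then $Q=(L_0^2-\rho_2(L_0)L_0)\otimes I_{p/3}$. This matrix is positive semi-definite, and its null space consists of the constant and first Fourier modes. Three distinct points of a circle are affinely independent, so each $G_{J_i}$ has rank $p$.

For the ten-agent ring used in [1], and $p=300$, the message lengths are as follows.

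| Algorithm or bound | $m$ |
|---|---|
| Algorithm of [1], special initial state | $3000$ |
| Lower bound of Theorem 1 | $3700$ |
| Versions (S) and (F) | $3740$ |
| Lower bound of Theorem 2 | $4050$ |
| Initialization-free variant in Remark 3 of [1] | $6000$ |

## VII. Conclusions

For regular time-invariant algorithms, we determined the message length needed to remove the initialization in [1], up to four numbers per agent. At that length, linear convergence under the RSI condition is possible with continuous updates. On rings with $n\ge4$ in high dimension, it cannot hold uniformly on bounded sets with $C^1$ updates. Open questions include the exact additive term, the best rate of $C^1$ algorithms between the two bounds, and directed graphs.

## Appendix

### A. Useful Lemmas

The first lemma is a standard invariant cone argument.

**Lemma 3.** *Let a map $T$ be $C^1$ near a fixed point $\zeta^0$. Suppose that, for fixed $C$ and $\lambda<1$, all orbits starting near $\zeta^0$ have limits $T^\infty\zeta$ with $\|T^k\zeta-T^\infty\zeta\|\le C\lambda^k$. Then $\|\zeta-T^\infty\zeta\|=O(\|T\zeta-\zeta\|)$ near $\zeta^0$.*

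**Proof:** Let $J$ be the Jacobian at $\zeta^0$. Choose $\mu\in(\lambda,1)$ that is not the modulus of an eigenvalue. Split vectors as $d=d^-+d^+$ along the invariant subspaces for moduli below and above $\mu$. There are norms on these subspaces and $\delta\in(0,\mu)$ with
$$|Jd^-|\le(\mu-\delta)|d^-|,\qquad|Jd^+|\ge(\mu+\delta)|d^+| .$$
Put $|d|=\max\{|d^-|,|d^+|\}$, and take a ball about $\zeta^0$ on which the Jacobian is within $\delta$ of $J$ in the induced norm.

Orbits starting close enough to $\zeta^0$ stay in this ball. Indeed, they move at most $2C\lambda^{k_0}$ after time $k_0$, and continuity controls the first $k_0$ steps. Hence the increments $d_k=T^{k+1}\zeta-T^k\zeta$ satisfy $|d_{k+1}-Jd_k|\le\delta|d_k|$.

If $|d_k^+|>|d_k^-|$ for some $k$, then $|d_{k+1}^+|\ge\mu|d_k^+|>|d_{k+1}^-|$. By induction this contradicts $|d_k|=O(\lambda^k)$. So $|d_k|=|d_k^-|$ for all $k$, which gives $|d_{k+1}|\le\mu|d_k|$. Summing proves the claim. ∎

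In Lemmas 4–5 and Appendix E, implied constants depend only on $L_f$, $\nu$, and the fixed design choices, unless stated otherwise. In particular, they do not depend on $h$.

**Lemma 4.** *Under Assumptions 1–2, there are a function $U\asymp\|F\|$ and constants $\epsilon_0,\gamma>0$ such that*
$$U\big(\boldsymbol z+\tau(F(\boldsymbol z)+\boldsymbol\varepsilon)\big)\le(1-\gamma\tau)U(\boldsymbol z)$$
*whenever $0\le\tau\le\epsilon_0$ and $\|\boldsymbol\varepsilon\|\le\epsilon_0\|F(\boldsymbol z)\|$.*

**Proof:** As in [4], we compare the dual variable with the gradients at the average. Let $\Pi$ be the orthogonal projection onto $\mathbb H^\perp$. Put $\tilde{\boldsymbol x}=\Pi\boldsymbol x$, $\bar{\boldsymbol x}=\boldsymbol x-\tilde{\boldsymbol x}=\mathbf 1_n\otimes\bar x$, and
$$\boldsymbol g=(I-\Pi)\nabla\tilde f(\bar{\boldsymbol x}),\qquad\boldsymbol e=\tilde{\boldsymbol x}+\frac{\beta\boldsymbol C^\top\boldsymbol u+\Pi\nabla\tilde f(\bar{\boldsymbol x})}{2L_f},\qquad\boldsymbol\delta=\nabla\tilde f(\boldsymbol x)-\nabla\tilde f(\bar{\boldsymbol x}).$$
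Define $U\ge0$ by
$$U^2=f(\bar x)-f^*+\tfrac{L_f}2\big(\|\tilde{\boldsymbol x}\|^2+\|\boldsymbol e\|^2\big).$$
Write $X=\|\boldsymbol g\|$, $Y=L_f\|\tilde{\boldsymbol x}\|$, $Z=L_f\|\boldsymbol e\|$, and $W=X^2+Y^2+Z^2$. Then $\|\boldsymbol\delta\|\le Y$.

The RSI condition gives $\|\nabla f\|\ge\nu\operatorname{dist}(\cdot,X^*)$. Since $\nabla f$ is $nL_f$-Lipschitz,
$$\frac{2\nu^2}{nL_f}(f-f^*)\le\|\nabla f\|^2\le2nL_f(f-f^*).\tag{7}$$
As $X^2=\|\nabla f(\bar x)\|^2/n$, we get $U^2\asymp W$. Moreover,
$$F=\operatorname{col}\big(-\alpha\boldsymbol L\tilde{\boldsymbol x}-2L_f(\boldsymbol e-\tilde{\boldsymbol x})-\boldsymbol g-\boldsymbol\delta,\ \beta\boldsymbol C\tilde{\boldsymbol x}\big).$$
The second block controls $Y$. The first then controls $X$ and $Z$, because $\boldsymbol g\perp\boldsymbol e$. Hence $\|F\|^2\asymp W$.

First let $\boldsymbol\varepsilon=0$ and $\tau>0$, and let a prime denote the increment divided by $\tau$. Using $\beta^2=2L_f\alpha$,
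$$\begin{aligned}\bar{\boldsymbol x}'&=-\boldsymbol g-(I-\Pi)\boldsymbol\delta,\\ \tilde{\boldsymbol x}'&=-\alpha\boldsymbol L\tilde{\boldsymbol x}-2L_f(\boldsymbol e-\tilde{\boldsymbol x})-\Pi\boldsymbol\delta,\\ \boldsymbol e'&=-2L_f(\boldsymbol e-\tilde{\boldsymbol x})-\Pi\boldsymbol\delta+\boldsymbol d,\qquad\|\boldsymbol d\|\le\tfrac12\|\bar{\boldsymbol x}'\|\le\tfrac12(X+Y).\end{aligned}$$
Since $\alpha\rho_2(L)=5L_f$ and the terms in $\boldsymbol e^\top\tilde{\boldsymbol x}$ cancel,
$$\boldsymbol g^\top\bar{\boldsymbol x}'+L_f(\tilde{\boldsymbol x}^\top\tilde{\boldsymbol x}'+\boldsymbol e^\top\boldsymbol e')\le-X^2-2Y^2-2Z^2+XY+\tfrac32YZ+\tfrac12XZ\le-\tfrac14W .$$
By smoothness, $U^2$ changes by at most $-\tau W/4+O(\tau^2W)$. So $U$ contracts by a factor $1-2\gamma\tau$, for some $\gamma>0$ and all small $\tau$.

By the right half of (7), $\sqrt{f-f^*}$ is globally Lipschitz, and therefore so is $U$. The error $\boldsymbol\varepsilon$ thus adds $O(\tau\epsilon_0U)$, which is at most $\gamma\tau U$ for small $\epsilon_0$. ∎

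**Lemma 5.** *For $\eta>0$ let $\Xi(\eta,\phi)=\eta^{-1}\int_0^\phi(\psi\psi^\top-I_p)(\eta,\varphi)\,d\varphi$. Then $\|\psi\|^2\le4p$, and*
$$\eta\,\partial_\eta\psi,\quad\eta\,\partial_\phi\psi,\quad\Xi,\quad\eta\,\partial_\eta\Xi,\quad\eta^2\partial_\phi^2\Xi$$
*are bounded uniformly in $\eta$ and $\phi$.*

**Proof:** Write $\chi_j=\chi(j+\log_{p+1}\eta)$. At most two indices $j$ contribute, and for these $(p+1)^j\eta\asymp1$. Together with $\sum_j\chi_j^2=1$, this gives the bounds on $\psi$.

The frequencies $l(p+1)^j$, $l\in[p]$, are pairwise distinct. So the constant term in the cosine expansion of $\psi\psi^\top$ is $I_p$. Every other frequency $\omega$ arising from indices $j,j'$ is a nonzero integer multiple of $(p+1)^{\min\{j,j'\}}$, and hence $|\omega|\eta\asymp1$. Each entry of $\Xi$ is a sum of at most eight terms $\chi_j\chi_{j'}\sin(\omega\phi)/(\omega\eta)$. Differentiating these terms gives the remaining bounds. ∎

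### B. Proof of Theorem 1

A fixed point is a constant trajectory, so all its estimates equal the mean of the data. We also use that an injective $C^1$ map on an open set has an injective derivative somewhere. This follows from the constant rank theorem at a point of maximal rank.

Let $y^*(\theta)$ be the messages at $w^*(\theta)$. Suppose $y^*(\theta)=y^*(\theta')$. Give agent $i$ its state and cost from $\theta'$, and all other agents theirs from $\theta$. No message changes, so this is a fixed point. Any other agent has estimate $\bar\theta$, while the mean of the data is $\bar\theta+(\theta_i'-\theta_i)/n$. Thus $\theta_i'=\theta_i$ for every $i$, and $y^*$ is injective.

Choose $\theta^0$ where the derivative of $y^*$ is injective. There is a set $E$ of $(n-1)p$ message coordinates whose differentials are independent on the subspace $\{\bar\theta=0\}$. Then $\theta\mapsto(\bar\theta,y_E^*(\theta))$ is a $C^1$ chart near $\theta^0$.

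Holding $y_E^*$ at its value at $\theta^0$ gives a $C^1$ family of problems and fixed points, parametrized by the minimizer $\xi$ near $\xi^0=\bar\theta^0$. Call its members the *configurations* $\xi$, and write $y_j(\xi)$ for their messages. Let $t_j$ count the message coordinates of agent $j$ outside $E$. Only these vary with $\xi$, and
$$m=(n-1)p+t([n]).\tag{8}$$

Fix $S$, and suppose $y_j(\xi)=y_j(\xi')$ for all $j\in B(S)$. Give the agents in $S$ their states and costs from configuration $\xi$, and the others theirs from $\xi'$. Each agent hears the same messages as in its own configuration, so this is a fixed point. Its estimates must agree, whence $\xi=\xi'$.

Thus $t(B(S))$ scalar $C^1$ functions determine $\xi$, which forces $t(B(S))\ge p$. So $t$ is a $p$-cover, and (8) proves the theorem. ∎

### C. Proof of Theorem 2

Keep the configurations of Appendix B. The Jacobian $H_j$ of $y_j(\xi)$ at $\xi^0$ has rank at most $t_j$. The equations
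$$H_j(\xi_i-\xi_j)=0,\qquad j\in[n],\ i\in\mathcal N_j,$$
impose at most $\Delta\,t([n])$ independent conditions on $(\xi_1,\dots,\xi_n)\in\mathbb R^{np}$. Suppose $\Delta\,t([n])<(n-1)p$. Then they have a solution outside $\mathbb H$.

Give each agent $i$ its state and cost from configuration $\xi^0+\epsilon\xi_i$, and call the resulting pair $\zeta_\epsilon=(w,\theta)$. The message that $i$ hears from $j$ differs from the one in its own configuration by
$$\epsilon H_j(\xi_j-\xi_i)+o(\epsilon)=o(\epsilon).$$
Let $T$ be one iteration acting on $(w,\theta)$, with $\theta$ held constant. Since $T_i$ is locally Lipschitz, $\|T\zeta_\epsilon-\zeta_\epsilon\|=o(\epsilon)$.

Lemma 3 gives $\|\zeta_\epsilon-T^\infty\zeta_\epsilon\|=o(\epsilon)$. The estimates agree in $T^\infty\zeta_\epsilon$, but in $\zeta_\epsilon$ they differ by $\epsilon(\xi_i-\xi_j)$. This is a contradiction. Hence $t([n])\ge(n-1)p/\Delta$, and (8) completes the proof. ∎

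### D. Proof of Lemma 2

We follow the idea of [13]. The cover condition for $S=\{i\}$ gives $|J_i|\ge p$. If $N=p$, take $G=I_p$ and $Q_i=0$. Otherwise, join two elements of $[N]$ when they lie in a common $J_i$. We show that this graph is $p$-connected.

Delete fewer than $p$ elements. What remains of each $J_i$ is a nonempty clique, so it lies in one component. Let $S$ be the set of agents whose cliques lie in a given component. Then $S\neq\emptyset$. If $S\ne[n]$, some surviving element belongs to $I_j$ with $j\in B(S)$, because $t(B(S))\ge p$. It is seen by agents on both sides of the cut, which is impossible. So there is only one component.

Let $Q$ be the Gram matrix of the vectors in Lemma 1. Each nonzero entry lies in some $J_i\times J_i$. Assigning each symmetric pair of entries to one such $i$ defines the $Q_i$. The null space of $Q$ has dimension $p$. Let the columns of $G$ be a basis of it. Any $N-p$ of the vectors are independent, so a null vector with $p$ zero coordinates vanishes. Hence each $G_{J_i}$ has rank $p$. ∎

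### E. Proof of Theorem 3

The message lengths follow from the list of broadcast variables.

*Step 1: Synchronization.* Put $\ell=2D+2$. Unrolling (5) gives, for $k\ge D+1$,
$$a_1(k)=R(\boldsymbol z(k-D-1)),\qquad\eta_i(k)=a_1(k-D-1).$$
From time $D+1$ all phase increments agree, so all phases agree $D$ steps later. Hence, for $k\ge\ell$, the agents share a phase $\phi(k)$ and the value
$$\eta(k)=R(\boldsymbol z(k-\ell)).$$

Write $h_k=h\,s(\eta(k))\le h$, $F_k=F(\boldsymbol z(k))$, and $P_k=I_{2n-1}\otimes\psi\psi^\top$, with $\psi$ evaluated at $(\eta(k),\phi(k))$. For $k\ge\ell$, the second argument of each $\Gamma$ in (6) is $A\psi^\top$ applied to the corresponding block of $F_k$. In version (S) this gives
$$\boldsymbol z(k+1)=\boldsymbol z(k)+h_kP_kF_k.\tag{9}$$
In version (F), each block of this increment is multiplied by a number in $[0,1]$.

*Step 2: The residual varies slowly.* In both versions the increment has norm at most $4ph_k\|F_k\|$. Since $F$ is Lipschitz, (4) gives
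$$R(\boldsymbol z(k+1))=(1+O(h_k))R(\boldsymbol z(k)),\qquad k\ge\ell.\tag{10}$$
If $R(\boldsymbol z(\ell))=0$, then $\boldsymbol z$ stays at a zero of $F$, and the whole state is constant from time $3\ell$. Assume otherwise. For small $h$,
$$0<\tfrac12\eta(k)\le R(\boldsymbol z(k))\le2\eta(k),\qquad k\ge2\ell.\tag{11}$$
Then $\|\psi\|\|F_k\|\le K\sqrt{\eta(k)}$. So the projection in version (F) is inactive, and (9) holds in both versions for $k\ge2\ell$.

The function $s$ is nondecreasing and satisfies $s(2\eta)\le16s(\eta)$. By (11), $h_{k-\ell}\le16h_k$ for $k\ge3\ell$. Therefore (10) yields
$$\eta(k+1)=(1+O(h_k))\eta(k),\qquad k\ge3\ell.\tag{12}$$

*Step 3: Averaging.* Let $k\ge3\ell$ and $\Xi_k=I_{2n-1}\otimes\Xi(\eta(k),\phi(k))$. The phase increment is $h^{-1/2}h_k\eta(k)$. Taylor's formula in $\phi$, Lemma 5, and (12) give
$$\Xi_{k+1}-\Xi_k=h^{-1/2}h_k(P_k-I)+O(h_k^2/h)+O(h_k).$$
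Both error terms are $O(h_k)$. Put $\hat{\boldsymbol z}_k=\boldsymbol z(k)-\sqrt h\,\Xi_kF_k$. By (9),
$$\begin{aligned}\hat{\boldsymbol z}_{k+1}-\hat{\boldsymbol z}_k&=h_kP_kF_k-\sqrt h(\Xi_{k+1}-\Xi_k)F_k-\sqrt h\,\Xi_{k+1}(F_{k+1}-F_k)\\&=h_k\big(F_k+O(\sqrt h\|F_k\|)\big).\end{aligned}$$
Also $F(\hat{\boldsymbol z}_k)=F_k+O(\sqrt h\|F_k\|)$. For small $h$, Lemma 4 therefore applies to $\hat{\boldsymbol z}_k$ with $\tau=h_k$. This fixes $h_0$. With $U_k=U(\hat{\boldsymbol z}_k)$,
$$U_{k+1}\le(1-\gamma h_k)U_k,\qquad U_k\asymp\|F_k\|\asymp\sqrt{\eta(k)}.\tag{13}$$

*Step 4: Convergence.* In this step, constants may also depend on $h$ and on bounds for the initial state and the gradients $\nabla f_i(0)$. These bound $\boldsymbol z(3\ell)$ and $U_{3\ell}$.

In version (F), $h_k=h$, so $U_k=O((1-\gamma h)^k)$. In version (S), $s(\eta)\ge\frac14\min\{1,\eta^4\}$, so $U_{k+1}\le(1-c_0U_k^8)U_k$ for some $c_0>0$. Hence $U_{k+1}^{-8}\ge U_k^{-8}+8c_0$, and $U_k=O(k^{-1/8})$.

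Summing (13) gives $\sum_{j\ge k}h_jU_j\le U_k/\gamma$. The increments of $\boldsymbol z$ and $\phi$ are $O(h_jU_j)$ and $O(h_jU_j^2)$. So both converge, with error $O(U_k)$. Every other state variable is a sum of boundedly delayed values of the locally Lipschitz functions $r_i(\boldsymbol z)$, and converges at the stated rate.

At the limit $F=0$. Thus $\boldsymbol x=\mathbf 1_n\otimes x^*$, and summing the primal blocks gives $\nabla f(x^*)=0$. By (7), $x^*\in X^*$. This proves claims 1 and 2. For the costs (2), the constants are uniform on bounded sets of $(w(0),\theta)$, so version (F) is linearly convergent.

*Step 5: Regularity of the maps and fixed points.* By Lemma 5, $A\psi$ is $O(\eta^2)$ and its partial derivatives are $O(\eta)$ as $\eta\downarrow0$. Its extension by zero is therefore $C^1$. Version (S) uses $\psi$ only through $A\psi$, so it is $C^1$.

In version (F), $\|\Gamma\psi\|\le2K\sqrt{p\eta}$ for $\eta>0$, and $s(\eta)\eta=\max\{\eta,0\}$. So this version is continuous.

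Finally, for the costs (2), set $x_i=\bar\theta$ and $b_i=\phi_i=0$. Let $\boldsymbol u$ be the unique solution of $\beta\boldsymbol C^\top\boldsymbol u=-\nabla\tilde f(\boldsymbol x)$. Let $a_i$ be the sum of $r_j$ over the subtree of $i$, and fill the delay lines with the current values. Since $a_1=R=0$, this is a fixed point of both versions. It is polynomial in $\theta$, so both versions are regular. ∎
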